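# Ancillary directions without an ancillary: The holonomy of quantile contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector quantile function attaches $p$ directions to each data point, and these serve as tangents to an approximate ancillary. We ask where the directions lead when followed beyond moderate deviations. For independent, identically distributed scalar observations from a smooth model satisfying growth conditions, following them along straight routes to a base parameter value gives a statistic of dimension $n-p$ that is second order ancillary in total variation, uniformly on compact sets. Its dependence on the routes is governed by an explicit curvature. Where this curvature is nonzero, the Frobenius conditions fail with probability tending to one, and there are two such ancillaries that together distinguish some pair of parameter values consistently. For the increasing cubic transform of a Normal variable the failure is complete. On a set of samples with probability tending to one, every continuously differentiable statistic that is constant along the directions is locally constant. Moreover, in the limit, closed routes turn any standardized residual contrast into any other, to any prescribed accuracy. For location-scale families with one shape parameter, by contrast, the Frobenius conditions hold exactly.

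## 1. Introduction

Conditioning on an ancillary declares certain samples comparable with the one observed. In a location-scale model these are the samples with the observed configuration. Higher order likelihood theory makes do with less: it uses only tangent directions at the data point, obtained from the quantile function [10], and interprets them as tangents to the contour of some approximate ancillary (see the review [6]).

Fraser, Fraser and Staicu [9] examined that interpretation. They pointed out that for a vector parameter the directions may violate the Frobenius conditions, and argued that different integration routes nevertheless stay on one contour, to second order in moderate deviations. We ask what happens on longer routes. *Which features of a sample are preserved by following the ancillary directions, and does a statistic having these directions exist at all?*

Let $y_i=y(x_i;\theta)$, where $x_1,\dots,x_n$ are independent with a smooth positive density $g$ on $\mathbb R$, and $\theta$ lies in an open convex set $\Theta\subset\mathbb R^p$. The quantile function $y(u;\theta)$ is smooth, with $y'>0$. A prime denotes $\partial/\partial u$, and $\partial_\alpha$ denotes differentiation in the $\alpha$th coordinate of $\theta$ at fixed $u$. We write $Eh=\int hg$ and $\langle h\rangle=\langle h\rangle_x=n^{-1}\sum h(x_i)$.

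With the maximum likelihood value $\hat\theta$ and the fitted reference vector $\hat x$, defined by $y_i=y(\hat x_i;\hat\theta)$, the ancillary directions are the vector fields

$$V_\alpha(y)=\{\partial_\alpha y(\hat x_i;\hat\theta)\}_{i=1}^n,\qquad \alpha=1,\dots,p .$$

The Frobenius conditions require every bracket $[V_\alpha,V_\beta]$ to lie in the span of $V=(V_1,\dots,V_p)$.

On the reference scale, the velocities and scores of one observation are

$$w_\alpha=\partial_\alpha y/y',\qquad s_\alpha=Lw_\alpha,\qquad\text{where } L\phi=-(g\phi)'/g .$$

We collect them in column vectors $w$ and $s$. Call the model *regular* if the following hold.

- Its distributions are distinct and have a common support, and $\mathcal I=E(ss^T)$ is positive definite.
- The density $g$ has all moments, and every derivative of $\log g$ has polynomial growth.
- For each $l\ge0$, the $l$th $u$-derivative of $w$, and of each $\theta$-derivative of $w$, is $O\{(1+|u|)^{1-l}\}$, locally uniformly in $\theta$.

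For functions whose derivatives have polynomial growth we then have

$$E(h'\phi)=E(h\,L\phi),\tag{1.1}$$

and $L$ is injective on such functions.

Let $N_\theta$ be the orthogonal complement in $L^2(g)$ of $1,s_1,\dots,s_p$, and let $\Pi$ be the projection onto it. A *contrast* at $\theta$ is a smooth $h\in N_\theta$ whose derivatives have polynomial growth; contrasts are dense in $N_\theta$. Put $Z(h;x)=n^{1/2}\langle h\rangle_x$. With $(f\wedge\tilde f)h=E(\tilde fh)f-E(fh)\tilde f$, define the *curvature*

$$\mathcal R_{\alpha\beta}=\sum_{r,l}(\mathcal I^{-1})_{rl}\;\Pi\partial_\alpha s_r\wedge\Pi\partial_\beta s_l .\tag{1.2}$$

Fix a compact convex $K\subset\Theta$ with nonempty interior $K^\circ$, and maximize likelihood over $K$. Choose a base point $\theta_0\in K^\circ$. Move the sample along the directions $V$ so that its maximum likelihood value travels in a straight line to $\theta_0$, and let $a_{\theta_0}(y)$ be the fitted reference vector on arrival. This statistic has dimension $n-p$, and $(\hat\theta,a_{\theta_0})$ determines $y$. The construction excludes a set of samples of vanishing probability, on which we give the statistic a dummy value; step (1b) of Section 5 has the details.

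**Theorem 1.** *Let the model be regular.*

(a) *For each compact $K_0\subset K^\circ$ there is a constant $c$ such that the laws of $a_{\theta_0}$ under any $\theta,\theta^*\in K_0$ are at total variation distance at most*
$$c\,(n^{-1/2}|\theta-\theta^*|+n^{-1}).$$

(b) *Let $h_0,h_1$ be contrasts of unit norm at base points $\theta_0,\theta_1$. Under $\theta\in K^\circ$, the pair $Z(h_0;a_{\theta_0})$, $Z(h_1;a_{\theta_1})$ has a bivariate Normal limit with standard margins and correlation $\rho(\theta)$. The correlation is free of $\theta$ for all choices of base points and contrasts if and only if $\mathcal R=0$ on $K^\circ$. Otherwise there are base points, and two parameter values, for which the total variation distance between the laws of $(a_{\theta_0},a_{\theta_1})$ tends to one.*

(c) *If $\mathcal R\neq0$ at $\theta\in K^\circ$, the probability under $\theta$ that the Frobenius conditions hold at the data point tends to zero.*

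Part (a) gives error $O(n^{-1})$ in moderate deviations about every parameter value, with a single partition. The closest earlier result is the local Taylor argument of [9]. Cox [5] and Skovgaard [16] treat local ancillaries of fixed dimension, and Barndorff-Nielsen and Wood [3] obtain large deviation results in curved exponential families. Here the bound covers all events determined by a statistic whose dimension grows with $n$, a difficulty raised by Severini ([15], page 216).

Part (b) shows that Basu's example [4], two ancillary Normal variables whose correlation is the parameter, arises in the limit from the quantile construction whenever the curvature is nonzero.

Several ingredients are borrowed. The space $N_\theta$ describes Durbin's empirical process with estimated parameters [7], and Khmaladze [12] uses unitary maps between such spaces to construct distribution-free tests. Formula (1.2) has the form of the Ricci equation for a normal bundle, whose holonomy is classical in submanifold geometry [14].

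Section 2 presents a familiar model in which the directions preserve no smooth statistic, and Section 3 gives further examples. Section 4 develops the transport of samples and of contrasts. Section 5 contains the proofs of the theorems, and Section 6 some discussion.

## 2. Cubic-of-a-Normal

Let $g$ be standard Normal and let

$$y(u;\theta)=\kappa_0+\kappa_1u+\kappa_2u^2+\kappa_3u^3,\qquad \kappa_3>0,\quad \kappa_2^2<3\kappa_1\kappa_3 .$$

This is the increasing case of Fleishman's family [8], and it is regular. Write $y'=3\kappa_3(u-\zeta)(u-\bar\zeta)$ with $\operatorname{Im}\zeta>0$, and use $(\kappa_0,\kappa_3,\zeta,\bar\zeta)$ as coordinates when differentiating. Put

$$e_l=(u-\zeta)^{-l},\qquad F_m=\operatorname{span}_{\mathbb C}\{1,u,e_l,\bar e_l: 1\le l\le m\}.$$

Equivalently, $F_m$ consists of the polynomials of degree at most $2m+1$ divided by $(y')^m$.

The velocities $u^\alpha/y'$, $0\le\alpha\le3$, form a basis of $F_1$. Thus $w=\nu e_1+\bar\nu\bar e_1+(\text{affine in }u)$ for a nonzero vector $\nu\in\mathbb C^4$, and $\partial_\zeta w=\nu e_2$ modulo $F_1$. Set $\eta_l=\Pi Le_l$. Since $\Pi L\phi=0$ only for $\phi\in F_1$, the functions $\eta_l,\bar\eta_l$, $l\ge2$, are linearly independent. Extending (1.2) bilinearly gives

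$$\mathcal R_{\zeta\bar\zeta}=(\nu^T\mathcal I^{-1}\bar\nu)\;\eta_2\wedge\bar\eta_2\ne0 .\tag{2.1}$$

The curvature has rank only two. Differentiating it, however, produces poles of every order, and this has a drastic effect.

**Theorem 2.** *In the cubic model the following hold.*

(a) *There are open sets $\mathcal Y_n\subset\mathbb R^n$, with probability tending to one under every $\theta\in K^\circ$, such that the $V_\alpha$ and their iterated brackets span $\mathbb R^n$ at almost every point of $\mathcal Y_n$. Hence a continuously differentiable function $a$ on an open subset of $\mathcal Y_n$ that satisfies $V_\alpha a=0$ for all $\alpha$ is locally constant.*

(b) *Let $h,\tilde h$ be contrasts of unit norm at $\theta_0\in K^\circ$, and let $\delta>0$. There is a closed route in $K^\circ$ from $\theta_0$, depending on neither $n$ nor the data, with the following property. If following the directions round the route takes $a=a_{\theta_0}$ to $\tilde a$, then under every $\theta\in K^\circ$ the difference $Z(\tilde h;\tilde a)-Z(h;a)$ has a centered Normal limit with standard deviation less than $\delta$.*

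Part (a) says that four directions, intended to leave $n-4$ coordinates fixed, leave none fixed. Part (b) shows that the effect is of first order. For example, take $\tilde h=-h$, with $\langle h\rangle$ proportional to the observed minus the expected information for $\kappa_0$. A sample that is unusually informative about $\kappa_0$ is then carried, along ancillary directions throughout, to one that is unusually uninformative.

## 3. Some examples

The first bracket has an exact form, proved in Section 4. It needs smoothness but no growth conditions.

**Proposition.** *Let $\hat\theta$ be a local root of the likelihood equation with invertible observed information $nj$. Then the $i$th coordinate of $[V_\alpha,V_\beta]$ is $y'(\hat x_i;\hat\theta)\,\Omega_{\alpha\beta}(\hat x_i)$, where, at $(\hat\theta,\hat x)$,*

$$\Omega_{\alpha\beta}=\partial_\beta w^Tj^{-1}\langle\partial_\alpha s\rangle-\partial_\alpha w^Tj^{-1}\langle\partial_\beta s\rangle .\tag{3.1}$$

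*In particular, the Frobenius conditions hold for every $n$ if $W_\theta=\operatorname{span}(w_1,\dots,w_p)$ depends on only one coordinate of $\theta$.*

**Example 1 (One shape parameter).** For $y=\mu+\sigma z(u;\psi)$, the space $W_\theta$ is spanned by $1/z'$, $z/z'$ and $\partial_\psi z/z'$. It depends on $\psi$ alone, so the directions are exactly integrable. This covers the Student model with unknown degrees of freedom, the skew-Normal and generalized extreme value models and, on omitting $\mu$, the gamma model.

**Example 2 (Johnson's bounded family [11]).** Let $g$ be standard Normal and $y=\kappa_0+\kappa_1/(1+e^{-r})$, with $r=\mu+\sigma u$ and $\kappa_1,\sigma>0$. There are two shape parameters, but $W_\theta=\operatorname{span}(1,u,e^{\sigma u},e^{-\sigma u})$. The directions are again exactly integrable.

**Example 3 (Johnson's unbounded family [11]).** Now take $y=\kappa_0+\kappa_1\sinh r$. This model is regular, with $W_\theta=\operatorname{span}(\operatorname{sech}r,\tanh r,1,u)$. A real linear combination of the $\mu$- and $\sigma$-derivatives of $\operatorname{sech}r$ and $\tanh r$ has the form

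$$\{(c_1+c_2u)\sinh r+c_3+c_4u\}/\cosh^2r .$$

To lie in $W_\theta$ it must have no double poles, so the numerator must vanish at every zero of $\cosh r$. This forces $c_1=\dots=c_4=0$. The nonzero factors in (1.2) for $\mathcal R_{\mu\sigma}$ are therefore four independent functions, and their coefficients form a positive definite block of $\mathcal I^{-1}$. The curvature is nonzero at every parameter value.

## 4. Transport along the directions

For a pair $(\theta,x)$ define the $p\times p$ matrices

$$k=\langle s'w^T\rangle,\qquad b=\langle\partial s/\partial\theta^T\rangle,\qquad j=k-b,\qquad C=k^{-1}b .$$

Differentiation in $\theta$ at fixed $y$ is $\partial_\alpha-w_\alpha\,\partial/\partial u$. So $nj$ is the observed information at $\theta$ for the sample $y(x;\theta)$, and the likelihood equation is $\langle s\rangle=0$.

By the *population value* of an expression we mean its value when each average is replaced by $E$. In a regular model, (1.1) shows that $k,b,j,C$ have population values $\mathcal I,0,\mathcal I,0$.

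To prove the Proposition, let $v_\alpha(y;\theta)$ be $\partial_\alpha y$ expressed as a function of $y$. Differentiating the likelihood equation along $V_\alpha$ shows that $V_\alpha\hat\theta$ is the $\alpha$th column of $j^{-1}k=I+j^{-1}b$. Write $v_{\beta,r}$ for the derivative of $v_\beta$ in the $r$th parameter at fixed $y$. The chain rule gives

$$v_{\beta,\alpha}+v_\alpha\,\partial v_\beta/\partial y=\partial_\alpha\partial_\beta y,\qquad v_{\beta,r}=y'\,\partial_\beta w_r .$$

Hence the derivative of $v_\beta(y_i;\hat\theta)$ along $V_\alpha$ is $\partial_\alpha\partial_\beta y+y'\,\partial_\beta w^Tj^{-1}\langle\partial_\alpha s\rangle$ at $\hat x_i$. Antisymmetrizing gives (3.1).

If $W_\theta$ does not depend on the $\alpha$th coordinate, the entries of $\partial_\alpha w$ lie in $W_\theta$, and so $\langle\partial_\alpha s\rangle=0$. Then $\Omega_{\alpha\beta}\in W_\theta$ for every $\beta$. This completes the proof.

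Now let $\mathcal M$ be the set of $(\theta,x)$ with $\langle s\rangle=0$ and $j,k$ invertible. It is an $n$-dimensional manifold, mapped locally diffeomorphically to the sample space by $y(x;\theta)$. Write $D_\phi=\sum_i\phi(x_i)\,\partial/\partial x_i$, so that $D_\phi\langle h\rangle=\langle\phi h'\rangle$. The fields

$$U_\beta=\partial_\beta-\sum_\alpha C_{\alpha\beta}D_{w_\alpha}$$

annihilate $\langle s\rangle$, on or off $\mathcal M$. Their images in the sample space are the columns of $V(I-C)=Vk^{-1}j$. Following the directions over a piecewise smooth route $\theta(\tau)$ therefore means solving

$$\dot x_i=-w(x_i;\theta)^TC(\theta,x)\,\dot\theta .\tag{4.1}$$

In a regular model, contrasts have a transport of their own, given by the linear equation in $L^2(g)$

$$\dot h=-s^T\mathcal I^{-1}E(h\dot s).\tag{4.2}$$

It keeps $h$ in $N_{\theta(\tau)}$ and preserves inner products. It takes contrasts to contrasts, since $h$ changes by an integral of scores. Write $T_{\theta t}:N_\theta\to N_t$ for this transport along the segment from $\theta$ to $t$.

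Equation (4.2) is parallel transport for the connection $\nabla_\alpha=\Pi\partial_\alpha$. For a smooth family $h_\theta\in N_\theta$ we have $\nabla_\beta h=\partial_\beta h+s^T\mathcal I^{-1}E(h\,\partial_\beta s)$, and applying $\Pi\partial_\alpha$ gives $[\nabla_\alpha,\nabla_\beta]=\mathcal R_{\alpha\beta}$.

We use two standard facts about connections. Transport round a small triangle of fixed shape and area $r$ in the $(\alpha,\beta)$ plane is $I\pm r\mathcal R_{\alpha\beta}+o(r)$ in operator norm. On a convex set with zero curvature, transport does not depend on the route.

## 5. Verifying ancillarity and route dependence

Steps (1a)–(2c) prove Theorem 1, and steps (3a)–(4c) prove Theorem 2. Constants $c$ do not depend on $n$, and parameters lie in $K$.

**(1a)** *A measure of fit.* Let $G$ be the distribution function of $g$ and $G_x$ the empirical distribution function of $x$. Put

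$$\epsilon(x)=\int(1+|u|)^d\,|G_x(u)-G(u)|\,du .$$

If $|h'|\le c(1+|u|)^d$, then $|\langle h\rangle-Eh|\le c\epsilon$. Take $d$ large enough for this to cover the finitely many families of functions averaged below. For small $\epsilon$, the matrices $k$ and $j$ are then $\mathcal I+O(\epsilon)$, and $C=O(\epsilon)$.

For a sample from $g$ and $r\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^r$ norm of $G_x(u)-G(u)$ by $cn^{-1/2}\min\{G(u),1-G(u)\}^{1/r}$. Since $g$ has all moments, Minkowski's inequality gives

$$\|\epsilon(x)\|_{L^r}=O(n^{-1/2}).\tag{5.1}$$

If each $x_i$ moves at speed at most $\sigma(1+|x_i|)$, then $\epsilon$ changes at rate at most $\sigma\langle(1+|u|)^{d+1}\rangle\le c\sigma(1+\epsilon)$. This has two consequences while $\epsilon$ is small.

- Under (4.1), $|\dot\epsilon|\le c\epsilon|\dot\theta|$. So for sufficiently small initial $\epsilon$, the transport exists along any route of given length, and it changes $\epsilon$ and each $1+|x_i|$ by a bounded factor.
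- Under *refitting*, where $y$ is fixed and $\dot x_i=-w(x_i;\theta)^T\dot\theta$, we have $|\dot\epsilon|\le c|\dot\theta|$.

**(1b)** *The contours form a partition.* Let $n\lambda(\theta;t,x)$ be the log-likelihood at $\theta$ minus that at $t$, for the sample $y(x;t)$. Then $\lambda=\langle\ell(\cdot\,;\theta,t)\rangle$, where $\ell$ is the integral of the score along the refitting flow from $t$ to $\theta$. By regularity, the derivatives of $\ell$ have polynomial growth.

The quantity $-E\ell$ is a Kullback–Leibler divergence. By identifiability, $\mathcal I>0$ and compactness, it is bounded below by a positive multiple of $|\theta-t|^2$. As a function of $\theta$, the difference $\lambda-E\ell$ vanishes at $t$, has gradient $\langle s(\cdot\,;t)\rangle$ there, and has second derivatives $O(\epsilon)$. So for $\epsilon(x)<\epsilon_1$, with $\epsilon_1$ small,

$$\lambda(\theta;t,x)\le|\langle s(\cdot\,;t)\rangle|\,|\theta-t|-c^{-1}|\theta-t|^2 .\tag{5.2}$$

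Define the open set

$$\mathcal Y_n=\{y(x;t):t\in K^\circ,\ \langle s(\cdot\,;t)\rangle=0,\ \epsilon(x)<\epsilon_1\}.$$

On it, (5.2) shows that $t$ is the unique maximum likelihood value.

Let $\mathcal A=\{a:\langle s(\cdot\,;\theta_0)\rangle_a=0,\ \epsilon(a)<\epsilon_0\}$, and let $x(t,a)$ be the transport of $a$ along the segment from $\theta_0$ to $t$. Choose $\epsilon_0$ so that $\epsilon$ stays below $\epsilon_1$ on all these segments. The map $(t,a)\mapsto y\{x(t,a);t\}$ is injective on $K^\circ\times\mathcal A$, because the sample determines $t$ and (4.1) is reversible. Set $a_{\theta_0}=a$ on its image, and use the dummy value elsewhere.

Suppose $y=y(x;\theta)$, with $\theta\in K_0$ and $\epsilon(x)$ small. Then (5.2) gives $|\hat\theta-\theta|\le c\epsilon(x)$, so $\hat\theta\in K^\circ$. Refitting gives $\epsilon(\hat x)\le c\epsilon(x)$, and transport to $\theta_0$ gives $\epsilon(a)\le c\epsilon(x)$. By (5.1), uniformly on $K_0$,

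$$P_\theta(a_{\theta_0}\notin\mathcal A)=O(n^{-1}),\qquad E_\theta\{\epsilon(a_{\theta_0});\,a_{\theta_0}\in\mathcal A\}=O(n^{-1/2}).\tag{5.3}$$

In particular, $P_\theta(\mathcal Y_n)\to1$.

**(1c)** *An exact density.* Let $\mu_t(dx)=\delta\{\langle s(\cdot\,;t)\rangle\}\prod g(x_i)\,dx_i$ be the coarea measure on the surface where the likelihood equation holds at $t$. A change of variables (compare [17]) gives the law of $(\hat\theta,\hat x)$ on $\mathcal Y_n$ as

$$e^{n\lambda(\theta;t,x)}\,|j|\,\mu_t(dx)\,dt .$$

The flow (4.1) preserves $\langle s\rangle$. By Liouville's formula, it changes $\mu_t$ at a logarithmic rate equal to its divergence with respect to $\prod g(x_i)\,dx_i$. For $U_\beta$ that divergence is

$$n\sum_\alpha\langle s_\alpha\rangle C_{\alpha\beta}-\sum_\alpha D_{w_\alpha}C_{\alpha\beta}.$$

The term carrying the factor $n$ vanishes by the likelihood equation. Hence $|j|^{1/2}\mu_t$ changes at the logarithmic rate

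$$\Psi_\beta=-\sum_\alpha D_{w_\alpha}C_{\alpha\beta}+\tfrac12U_\beta\log|j| .$$

This is a fixed smooth function of finitely many averages. By (1.1), its population value is

$$-\sum_{\alpha,r}(\mathcal I^{-1})_{\alpha r}E(s_\alpha\,\partial_\beta s_r)+\tfrac12\partial_\beta\log|\mathcal I|=0 .$$

Let $\Delta(t,a)$ be the integral of $\Psi^T\dot\theta$ along the transport from $(\theta_0,a)$ to $t$, and let $\mu=|j|^{1/2}\mu_{\theta_0}$. The law of $(\hat\theta,a_{\theta_0})$ on $K^\circ\times\mathcal A$ is exactly

$$e^{n\lambda}\,|j|^{1/2}\,e^{\Delta(t,a)}\,dt\,\mu(da),\tag{5.4}$$

with $\lambda$ and $j$ evaluated at $\{t,x(t,a)\}$. This is Barndorff-Nielsen's formula [2] with an explicit correction factor.

**(1d)** *Smoothness free of the dimension.* Give $\mathbb R^n$ the norm $\max_i|z_i|/(1+|a_i|)$. Along the transport, the $l$th derivative in $x$ of an average $\langle h\rangle$ has norm at most $c\langle|h^{(l)}|(1+|u|)^l\rangle$. The $l$th derivative of $\{w(x_i;\theta)\}_i$ is bounded, by regularity.

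Take $\theta(\tau)=\theta_0+\tau(t-\theta_0)$. The right side of (4.1) then has derivatives in $(t,x)$ up to order four bounded independently of $n$ and $a$. The variational equations and Gronwall's inequality give the same for the $t$-derivatives of the solution, and hence for those of $\lambda$, $\log|j|$ and $\Delta$.

The population values of $C$ and $\Psi$ vanish for all $\theta$. So $C$, $\Psi$ and their first $\theta$-derivatives at fixed $x$ are all $O(\epsilon)$. The first variational equation thus has zero initial value and forcing term $O\{\epsilon(a)\}$. Gronwall's inequality, followed by differentiation of the integral defining $\Delta$, gives

$$\partial x/\partial t=O\{\epsilon(a)\},\qquad \partial\Delta/\partial t=O\{\epsilon(a)\}.\tag{5.5}$$

**(1e)** *Second order ancillarity.* As a function of $t$, the exponent $\lambda$ in (5.4) is at most $-c^{-1}|t-\theta|^2$, and it equals $-\frac12(t-\theta)^Tj\,(t-\theta)+O(|t-\theta|^3)$. With the bounds of (1d), Laplace's method gives the $\mu$-density of $a_{\theta_0}$ as

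$$(2\pi/n)^{p/2}e^{\Delta(\theta,a)}\{1+O(n^{-1})\},$$

uniformly in $\theta\in K_0$ and $a\in\mathcal A$. By (5.5), the ratio of the densities at $\theta^*$ and $\theta$ is $1+O\{\epsilon(a)|\theta-\theta^*|+n^{-1}\}$. Integrating and using (5.3) proves Theorem 1(a).

**(2a)** *Contrasts move in parallel.* In the estimates of steps (2a)–(2c) we enlarge $d$, if necessary, to cover the given contrasts. By (1.1), a contrast satisfies $E(h'w)=0$. If $x$ follows (4.1) on $\mathcal M$ and $h$ follows (4.2), then

$$\frac{d}{d\tau}\langle h\rangle=\langle\dot h\rangle-\langle h'w^T\rangle C\dot\theta=O(\epsilon^2)|\dot\theta|,\tag{5.6}$$

because $\dot h$ is a combination of scores.

Under refitting, a smooth family of contrasts $h_t$ has $d\langle h_t\rangle/d\tau=O(\epsilon)|\dot t|$, since $E\dot h_t=0$ and $E(h_t'w)=0$. For $y=y(x;\theta)$, the bound $|\hat\theta-\theta|=O(\epsilon)$ therefore gives

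$$Z(h_{\hat\theta};\hat x)=Z(h_\theta;x)+O_p(n^{-1/2}).\tag{5.7}$$

Taking $h_t=T_{\theta_0t}h$ and using (5.6), we obtain

$$Z(h;a_{\theta_0})=Z(T_{\theta_0\theta}h;x)+O_p(n^{-1/2}).\tag{5.8}$$

**(2b)** *Two base points.* Put $H_\theta=T_{\theta\theta_1}T_{\theta_0\theta}$. By (5.8) and the central limit theorem, the limit in Theorem 1(b) holds with $\rho(\theta)=E(h_1\,H_\theta h_0)$.

If $\mathcal R=0$, then $H_\theta$ is free of $\theta$. Conversely, if every such $\rho$ is constant, then $H_\theta=H_{\theta_0}=T_{\theta_0\theta_1}$. Transport round every triangle is then the identity, so $\mathcal R=0$.

If $H_\theta h_0\ne H_{\theta^*}h_0$, choose $h_1=H_\theta h_0$. The difference $Z(h_0;a_{\theta_0})-Z(h_1;a_{\theta_1})$ tends to zero under $\theta$ and has a nondegenerate Normal limit under $\theta^*$. The total variation distance therefore tends to one, which proves Theorem 1(b).

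**(2c)** *Failure of the Frobenius conditions.* Choose a smooth family of contrasts $h_t$ with $\mathcal R_{\alpha\beta}h_\theta\neq0$. At $(\hat\theta,\hat x)$ we have $\langle\partial_\alpha s\rangle=\langle\Pi\partial_\alpha s\rangle$, so (3.1) and (1.1) give

$$\langle h'\Omega_{\alpha\beta}\rangle=\langle\mathcal R_{\alpha\beta}h\rangle+O(\epsilon^2).$$

Suppose $\Omega_{\alpha\beta}$ agrees with some $w^Tz$ at every $\hat x_i$. Then $z=k^{-1}\langle s'\Omega_{\alpha\beta}\rangle=O(\epsilon)$, and the left side is $\langle h'w^T\rangle z=O(\epsilon^2)$. But by (5.7), $n^{1/2}\langle\mathcal R_{\alpha\beta}h\rangle$ has a nondegenerate Normal limit. This proves Theorem 1(c).

**(3a)** *The cubic model: a special sample.* The manifold $\mathcal M$ and the fields $U_\beta$ are now real analytic. It suffices to find, in each component of $\mathcal M$ containing a point $(\hat\theta,\hat x)$ from $\mathcal Y_n$, one point where the brackets span. A determinant of brackets is then a nonzero analytic function on that component, and so vanishes only on a null set. Note that $n\ge4$, since $k$ is invertible.

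Put $\xi=\langle Le_2\rangle$ and $\gamma=\langle Le_3\rangle$. Start from a point $(\theta,x)$ coming from $\mathcal Y_n$; by openness we may assume the $x_i$ distinct. Let $f$ be the vector of the eight real functions $1,u,\operatorname{Re}e_l,\operatorname{Im}e_l$, $l\le3$, and consider

$$\Phi(t)=n^{-1}\sum_i(Lf)\{x_i+t^Tf(x_i)\},\qquad t\in\mathbb R^8 .$$

We have $\Phi(0)=O(\epsilon_1)$. The derivative at zero is $E(Lf\,Lf^T)+O(\epsilon_1)$, which is uniformly invertible, and the second derivatives are bounded for $|t|\le1$. So $\Phi$ has a Lipschitz inverse on a ball of fixed radius about $\Phi(0)$.

The likelihood equation says that four coordinates of $\Phi$ vanish, and the other four are the real and imaginary parts of $\xi$ and $\gamma$. Move $\Phi$ along a segment to the point with $\xi=0$ and $\gamma=\gamma_0$, for any $0<|\gamma_0|<\epsilon_1$. Along it $t=O(\epsilon_1)$. If $\epsilon_1$ was chosen small enough, the coordinates stay distinct and $j,k$ stay close to $\mathcal I$.

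We thus reach a point $z_0$ of the same component, with distinct coordinates, with $\xi=0$, and with $\gamma=\gamma_0\neq0$ as small as we please.

**(3b)** *Symbols and a conservation law.* Say that a complex vector field $X$ on $\mathcal M$ has *symbol* $\phi$ if its $x$-part is $D_\phi$, where $\phi(u;z)$ lies in some $F_m$ and has coefficients analytic in $z\in\mathcal M$. If $X,Y$ have symbols $\phi,\chi$, then $[X,Y]$ has the symbol

$$X\chi-Y\phi+\phi\chi'-\chi\phi',\tag{5.9}$$

where $X$ and $Y$ differentiate in $z$ at fixed $u$. We always assign symbols to brackets by this rule.

Direct calculation gives $L(\phi\chi'-\chi\phi')=\phi(L\chi)'-\chi(L\phi)'$. So applying $L$ to (5.9) and averaging gives $X\langle L\chi\rangle-Y\langle L\phi\rangle$. The symbols of the $U_\beta$ lie in $F_1$, and hence satisfy $\langle L\phi\rangle=0$ on $\mathcal M$. By induction, every iterated bracket of the $U_\beta$ has no $\theta$-part and has a symbol satisfying

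$$\langle L\phi\rangle=0,\qquad\langle s'\phi\rangle=0 .\tag{5.10}$$

The second equation expresses tangency to $\mathcal M$.

**(3c)** *The leading poles.* On $\mathcal M$ we have $\langle\partial_\zeta s\rangle=\nu\xi$. The lift of $\partial_\zeta$ is therefore $U=\partial_\zeta+D_\omega$, where

$$\omega=-\xi\,(J_1e_1+J_2\bar e_1+\text{affine}),\qquad J_1=\nu^Tk^{-1}\nu,\quad J_2=\bar\nu^Tk^{-1}\nu .$$

At $z_0$ we have $b=0$, so $k=j$ is symmetric and close to $\mathcal I$. There $J_1$ and $J_2$ are bounded, and $J_2$ is positive and bounded away from zero, uniformly in $\gamma_0$. Put $q=\xi/(2\gamma_0)$. Since $\omega=0$ at $z_0$, we have $q=0$, $Uq=1$ and $U\bar q=0$ at that point.

Say that a symbol has *weight at most $m$* if its coefficients of $e_l$ and $\bar e_l$ vanish at $z_0$ to order at least $l-m$. Its value at $z_0$ then lies in $F_m$. For $m\ge0$, the operation $\phi\mapsto U\phi+\omega\phi'-\phi\omega'$ takes weight at most $m$ to weight at most $m+1$. Indeed, $U$ either lowers an order of vanishing by one or raises a pole order by one. The terms with $\omega$ raise pole orders by at most two and carry the factor $q$.

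By (5.9), the symbol of $[U,\bar U]$ is

$$2J_2(\gamma_0\,q\,\bar e_2-\bar\gamma_0\,\bar q\,e_2)\tag{5.11}$$

plus a term of weight at most zero; here and below $J_1,J_2$ are evaluated at $z_0$. To see this, note that the simple poles of $U\bar\omega$ and $\bar U\omega$ have coefficients vanishing at $z_0$. Also, $\omega\bar\omega'-\bar\omega\omega'$ has the factor $q\bar q$ and no triple poles.

Suppose inductively that a bracket has symbol $\phi=\phi^\circ+(\text{weight at most }m-1)$, with $m\ge1$. Here $\phi^\circ$ is a combination, with constant coefficients, of monomials $q^a\bar q^{\,b}e_l$ and $q^a\bar q^{\,b}\bar e_l$ having $l-a-b=m$. Its bracket with $U$ has the same form, with $m+1$ in place of $m$ and with leading part

$$(\partial_q+\partial_\zeta+\gamma_0\mathsf E)\phi^\circ,\qquad \mathsf Ee_l=2(l-1)J_1q\,e_{l+2},\quad \mathsf E\bar e_l=2(l-1)J_2q\,\bar e_{l+2}.\tag{5.12}$$

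In this formula $q,\bar q,\zeta,\bar\zeta$ are treated as independent variables, and $\mathsf E$ commutes with multiplication by $q$ and $\bar q$. Everything omitted from (5.12) has weight at most $m$, for the following reasons.

- The term $D_\phi\omega$ lies in $F_1$, because $D_\phi$ does not move $\theta$.
- The remainder of weight at most $m-1$ gains at most one in weight.
- Replacing $Uq,U\bar q,J_1,J_2$ by their values at $z_0$ makes an error with one extra order of vanishing.
- For a given monomial, the affine part of $\omega$ and the part with the opposite pole carry the factor $q$. They raise the monomial's pole order by at most one, and create at most a double pole at the other root.

The conjugate rule holds for $\bar U$.

Let $\phi_l\in F_l$ be the symbol at $z_0$ of $(\operatorname{ad}U)^{l-2}(\operatorname{ad}\bar U)[U,\bar U]$, for $2\le l\le n-1$. Apply these rules to (5.11) and set $q=\bar q=0$. Each use of $\mathsf E$ or its conjugate costs a further factor $O(|\gamma_0|)$. Modulo $F_{l-1}$ we find

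$$\phi_l=-2(l-1)!\,J_2\bar\gamma_0\,e_l+O(|\gamma_0|^2)\quad(l\ne3),\qquad \phi_3=4J_2(\gamma_0\bar e_3-\bar\gamma_0e_3)+O(|\gamma_0|^2).$$

The error constants depend on $l$, but $n$ is fixed. So for small enough $\gamma_0$, the $2n-5$ symbols $\phi_3$ and $\phi_l,\bar\phi_l$ $(l\ne3)$ are linearly independent.

**(3d)** *The brackets span.* The $x_i$ are distinct. By Hermite interpolation, $\phi\mapsto\{\phi(x_i),L\phi(x_i)\}_{i=1}^n$ is an isomorphism from $F_{n-1}$ to $\mathbb C^{2n}$. Since $k$ is invertible, the five equations (5.10) are independent on $F_{n-1}$. Their solution space has dimension $2n-5$, so the symbols of (3c) span it.

Take any tangent vector $(0,z)$ to $\mathcal M$ at $z_0$. The function with $\phi(x_i)=z_i$ and $L\phi(x_i)=0$ satisfies (5.10). Hence $(0,z)$ is a combination of brackets. Together with the $U_\beta$, the brackets therefore span the tangent space.

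The $U_\beta$ and the $V_\alpha$ span the same distribution, so the same holds for the $V_\alpha$. A continuously differentiable function annihilated by the $V_\alpha$ is invariant under their flows, and hence is annihilated by all their brackets. Its gradient vanishes almost everywhere, and so everywhere. This proves Theorem 2(a).

**(4a)** *Infinitesimal rotations.* We follow the idea of Ambrose and Singer [1]. Let $\mathcal G_\theta$ be the operator norm closure of the group of transports of $N_\theta$ round closed routes in $K^\circ$. Let $\mathfrak h_\theta$ be the set of bounded operators $B$ with $e^{tB}\in\mathcal G_\theta$ for all real $t$.

If $G_r\in\mathcal G_\theta$ and $(G_r-I)/r\to B$ as $r\downarrow0$, then $(G_{t/m})^m\to e^{tB}$ for $t>0$, so $B\in\mathfrak h_\theta$. It follows that $\mathfrak h_\theta$ is a closed vector space containing the curvature operators. Transport conjugates these spaces into one another, so a covariant derivative of a smooth section of $\mathfrak h$ is again a section.

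By (2.1), the complexification of $\mathfrak h_\theta$ therefore contains

$$B_l=\nabla_\zeta^{\,l-2}(\eta_2\wedge\bar\eta_2),\qquad l\ge2 .$$

**(4b)** *Orbits are spheres.* Let $N^m$ be the real part of $\Pi LF_m$, of dimension $2m-2$. Since $\Pi\partial_\zeta s=\nu\eta_2$, we have $\nabla_\zeta\eta_l=l\,\eta_{l+1}$ and $\nabla_\zeta\bar\eta_l=0$, both modulo $\eta_2$. By induction, for $l\ge3$,

$$B_l=(l-1)!\,\eta_l\wedge\bar\eta_2+(\text{a combination of wedges of elements of }N^{l-1}).$$

Fix a unit vector $h_*\in N^2$; necessarily $E(\bar\eta_2h_*)\ne0$. Then $B_2h_*\neq0$, and for $l\ge3$ the vector $B_lh_*$ is a nonzero multiple of $\eta_l$ modulo the complexification of $N^{l-1}$.

The real and imaginary parts of $B_2,\dots,B_m$ are thus skew operators in $\mathfrak h_\theta$ that preserve $N^m$ and move $h_*$ in $2m-3$ independent directions. So the orbit of $h_*$, under the subgroup of $\mathcal G_\theta$ preserving $N^m$, contains a neighborhood of $h_*$ in the unit sphere of $N^m$. That subgroup acts by isometries, so the orbit is both open and closed. It is therefore the whole sphere.

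**(4c)** *The spheres are dense.* Let a real $h\in N_\theta$ be orthogonal to every $N^m$, and hence to $Le_l$ for all $l\ge1$. The function $z\mapsto E[h\,L\{(u-z)^{-1}\}]$ is holomorphic in the upper half-plane and vanishes to infinite order at $\zeta$. So it vanishes identically.

Its imaginary part is a multiple of the Poisson integral of the distribution $(gh)'+ugh=gh'$. Letting $\operatorname{Im}z\to0$ gives $gh'=0$. Thus $h$ is constant, and so zero.

The union of the $N^m$ is therefore dense. By (4b), for unit vectors $h,\tilde h\in N_{\theta_0}$ there is a closed route whose transport $T$ satisfies $\|T^{-1}\tilde h-h\|<\delta$. By (5.6),

$$Z(\tilde h;\tilde a)-Z(h;a)=Z(T^{-1}\tilde h-h;a)+O_p(n^{-1/2}),$$

and (5.8) completes the proof of Theorem 2(b).

## 6. Discussion

(i) *On moderate deviations.* The results agree with the local picture in [9]. By (5.5), a parameter change of order $n^{-1/2}$ moves each fitted reference coordinate by $O_p(n^{-1})$, and freezing these coordinates gives the plug-in contour of that paper. A triangle of side $n^{-1/2}$ rotates contrasts by only $O(n^{-1})$, which a second order expansion does not see. Nothing here questions the accuracy of $p$-values computed from $V$. What fails in the cubic model is the reading of $V$ as the exact tangent field of one statistic.

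(ii) *On continuity and uniqueness.* In [9], continuity is used to exclude McCullagh's competing ancillaries for the Cauchy model [13]. The competitors in Theorem 1(b) cannot be excluded in that way. They come from the same smooth quantile function, and they satisfy the same bound on their departure from ancillarity. When the curvature is nonzero, the construction requires a choice of routes as well.

(iii) *What remains open.* For exact integrability in a regular model at all sample sizes, zero curvature is necessary, and dependence of $W_\theta$ on one coordinate is sufficient. Formula (3.1) decides the matter at any given sample, but we have not classified the models between these two conditions. We have proved the complete collapse of Theorem 2 only for the cubic model.

## References

[1] Ambrose, W. and Singer, I.M. (1953). A theorem on holonomy. *Trans. Amer. Math. Soc.* **75** 428–443.

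[2] Barndorff-Nielsen, O.E. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika* **70** 343–365.

[3] Barndorff-Nielsen, O.E. and Wood, A.T.A. (1998). On large deviations and choice of ancillary for $p^*$ and $r^*$. *Bernoulli* **4** 35–63.

[4] Basu, D. (1964). Recovery of ancillary information. *Sankhyā Ser. A* **26** 3–16.

[5] Cox, D.R. (1980). Local ancillarity. *Biometrika* **67** 279–286.

[6] Davison, A.C. and Reid, N. (2021). The tangent exponential model. arXiv:2106.10496.

[7] Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* **1** 279–290.

[8] Fleishman, A.I. (1978). A method for simulating non-normal distributions. *Psychometrika* **43** 521–532.

[9] Fraser, A.M., Fraser, D.A.S. and Staicu, A.-M. (2010). Second order ancillary: A differential view from continuity. *Bernoulli* **16** 1208–1223.

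[10] Fraser, D.A.S. and Reid, N. (1995). Ancillaries and third order significance. *Utilitas Math.* **47** 33–53.

[11] Johnson, N.L. (1949). Systems of frequency curves generated by methods of translation. *Biometrika* **36** 149–176.

[12] Khmaladze, E. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* **22** 563–588.

[13] McCullagh, P. (1992). Conditional inference and Cauchy models. *Biometrika* **79** 247–259.

[14] Olmos, C. (1990). The normal holonomy group. *Proc. Amer. Math. Soc.* **110** 813–818.

[15] Severini, T.A. (2000). *Likelihood Methods in Statistics.* Oxford Univ. Press.

[16] Skovgaard, I.M. (1985). A second-order investigation of asymptotic ancillarity. *Ann. Statist.* **13** 534–551.

[17] Skovgaard, I.M. (1990). On the density of minimum contrast estimators. *Ann. Statist.* **18** 779–789.
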